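# One Round Is Enough: Label-Free Exploratory Bonuses for On-Policy RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

Exploratory bonuses are meant to lead RLHF to responses that the reference model almost never generates. Their known guarantees require many rounds of retraining or an auxiliary sampler, whereas practical pipelines run a few rounds and compare two responses of the same model. We show that one such round suffices. We introduce a bonus that uses no preference labels, and prove that **every local optimum** of the resulting objective that is no worse than the reference model explores. The cost is logarithmic in the reference model's coverage.

The result is universal over symmetric convex reward classes. If any adaptive learner succeeds with $n_0$ comparisons among responses of reference probability at least $e^{-D}$, then $\tilde O(n_0^3D)$ on-policy comparisons from a single policy succeed too, for all $\alpha$-divergences at once. For $d$-dimensional linear rewards we find the sharp rates. One policy needs $\tilde\Theta(d^2D/\varepsilon^2)$ comparisons. Two mirror-image policies need $\tilde\Theta(dD/\varepsilon^2)$, and no bonus improves on this with any number of rounds.

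## 1 Introduction

Iterative online RLHF samples two responses from the current model, asks which is better, and retrains. When the best response has probability $e^{-D}$ under the reference model, passive sampling can need about $e^{D}$ comparisons to find it.

Exploratory bonuses address this by adding a term to the training loss (Xie et al., 2024; Cen et al., 2025). Li, Oh and Li (2025) propose the General Exploratory Bonus (GEB) for the whole $\alpha$-divergence family. Their recipe is economical. The bonus depends only on model probabilities and pushes the policy toward rare responses. Both responses come from the same model, and the alignment experiments use three rounds. They verify a derivative condition for the bonus but give no sample-complexity bound.

Existing theory gives reasons to doubt that such a recipe can work. XPO's guarantee uses an auxiliary sampler and a global nonconvex optimization after each comparison. VPO, which draws both responses from the current policy, can stall for exponentially long (Li and Yan, 2025). The two-round method of Kim et al. (2026) samples from an optimal experimental design, which need not be a policy of the model family.

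We prove that a label-free bonus and on-policy pairs are enough, in a single round. The mechanism is the *curvature* of the bonus. At a local optimum, the log-partition function must curve at least as much as the bonus does, and its curvature is the variance that on-policy comparisons observe. Our contributions are:

1. We construct a bonus whose local optima reproduce the information of any experimental design, for any reward class (Theorem 4.1).
2. We prove that for symmetric convex classes, one policy and one round match every adaptive learner up to a polynomial. No dimension, entropy or coverability assumption is needed (Theorem 4.2).
3. We determine the minimax cost of on-policy RLHF with linear rewards, and attain it in one round with two policies (Table 1).

**Table 1.** Worst-case number of comparisons for linear rewards. The lower bounds hold in the parameter ranges stated in Section 3.

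| Source of the on-policy pairs | Rounds | Comparisons |
|---|---|---|
| Reference model | 1 | $\Omega(e^{D})$ |
| Best single policy | 1 | $\tilde\Theta(d^2D/\varepsilon^2)$ |
| Two mirror policies | 1 | $\tilde\Theta(dD/\varepsilon^2)$ |
| Best adaptive sequence of policies | unlimited | $\tilde\Theta(dD/\varepsilon^2)$ |

## 2 Preliminaries

**RLHF with on-policy pairs.** Prompts $x\sim\rho$ and responses $y$ range over finite sets of arbitrary size. The distributions $\rho$ and $\pi_{\rm ref}$ are known and have full support. For a function $g$, write
$$\mathbb E_\pi g=\mathbb E_{x\sim\rho,\,y\sim\pi(\cdot|x)}g(x,y),\qquad \Delta g=g(x,y)-g(x,y').$$
The true reward $r^*$ lies in a known class $\mathcal F$ whose members satisfy $|\Delta r|\le1$. Each label independently prefers $y$ to $y'$ with probability $\sigma(\Delta r^*)$, where $\sigma$ is the sigmoid. An *on-policy pair* from $\pi$ consists of $x\sim\rho$ and independent $y,y'\sim\pi(\cdot|x)$. Its information about $g$ is
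$$I_\pi(g)=\mathbb E_{x\sim\rho,\;y,y'\sim\pi(\cdot|x)}(\Delta g)^2 .$$

**Policies and log-coverage.** We use the usual reward-parameterized policies $\pi_h\propto\pi_{\rm ref}\,e^{h}$, with $h$ in the linear span of $\mathcal F$. Define
$$A(h)=\mathbb E_x\log\mathbb E_{y\sim\pi_{\rm ref}}e^{h(x,y)},\qquad \mathrm{KL}(\pi)=\mathbb E_x\,\mathbb D_{\rm KL}\big(\pi(\cdot|x)\,\|\,\pi_{\rm ref}(\cdot|x)\big).$$
The Gibbs variational principle states that
$$\mathbb E_\pi h\le A(h)+\mathrm{KL}(\pi),\quad\text{with equality at }\pi=\pi_h. \tag{1}$$
For $D\ge1$, let $\mathcal P_D=\{\pi:\mathrm{KL}(\pi)\le D\}$. It contains every policy with $\pi\le e^D\pi_{\rm ref}$. If $\pi_{\rm ref}\ge e^{-D}$, it contains all policies.

In the *linear case*, $r^*=\langle w^*,\phi\rangle$ for known features $\phi(x,y)\in\mathbb R^d$. We then write $\pi_\theta$ and $A(\theta)$ for $h=\langle\theta,\phi\rangle$.

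**One guarantee for all divergences.** Fix a compact set $\mathcal P$ of admissible final policies, and let
$$\mathrm{wid}(g)=\max_{\pi,\pi'\in\mathcal P}(\mathbb E_\pi g-\mathbb E_{\pi'}g).$$
An estimate $\hat r$ is *$\varepsilon$-accurate* if $\mathrm{wid}(\hat r-r^*)\le\varepsilon$. Consider $\mathcal J_{\beta,f}(\pi,r)=\mathbb E_\pi r-\beta\,\mathbb D_f(\pi\|\pi_{\rm ref})$. If $\hat\pi$ maximizes $\mathcal J_{\beta,f}(\cdot,\hat r)$ over $\mathcal P$, then for every $\pi\in\mathcal P$,
$$\mathcal J_{\beta,f}(\pi,r^*)-\mathcal J_{\beta,f}(\hat\pi,r^*)\le(\mathbb E_\pi-\mathbb E_{\hat\pi})(r^*-\hat r)\le\varepsilon .$$
One accurate estimate therefore serves every divergence and every $\beta\ge0$. The *regret* of $\hat\pi\in\mathcal P$ is its suboptimality at $\beta=0$.

Throughout, $C$ and $c$ are positive absolute constants, and $\varepsilon,\delta\in(0,1/2]$.

## 3 On-Policy Sampling and What It Must Cost

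We first establish the limits that any bonus faces. Both results concern the linear case with $\mathcal P=\mathcal P_D$. A learner *with budget $n$* generates at most $n$ pairs and requests at most $n$ labels. It may skip a pair or label it repeatedly.

### 3.1 A Limit for Every Bonus

**Theorem 3.1 (Cost of on-policy pairs).** For all $d,D\ge1$ there is a linear instance with the following property. Let a learner with budget $n\ge d(d+D)$ draw each pair on-policy from some $\pi_\theta$, with $\theta\in\mathbb R^d$ chosen adaptively. Then for some reward its expected regret is at least
$$\frac1{16}\sqrt{\frac{dD}{n\log(2en)}}.$$
If $D\le d$, this also holds for learners that choose pairs arbitrarily.

The proof is in Appendix B.1. The rule for choosing $\theta$ is unrestricted, so the theorem covers every bonus, training divergence and optimizer.

### 3.2 A Stronger Limit for a Single Policy

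**Theorem 3.2 (Cost of a single policy).** Let $d\ge2$, $\ell=\log(120\,dDn)$ and $D\ge2\ell$. There is a linear instance with $\pi_{\rm ref}\ge e^{-D}$ and the following property. For every $\theta\in\mathbb R^d$ and every learner with budget $n$ that samples only from $\pi_\theta$, some reward forces expected regret at least
$$\frac1{40}\min\Big\{1,\ \frac d\ell\sqrt{\frac Dn}\Big\}.$$

The proof is in Appendix B.2.

> **Intuitive understanding.** Take a common response with feature $0$ and a rare one with feature $1$ and probability $e^{-D}$. For $\theta\ll D$, both samples are the common response. For $\theta\gg D$, both are the rare one. Comparisons are informative only near $\theta=D$. A bonus must move the policy toward rare responses and also stop it in such a window, for all reward directions simultaneously.

## 4 Label-Free Exploratory Bonus with Curvature Principle

**Formulation of the bonus.** A *design* $\mu$ is a distribution of unlabeled triples $(x,y,y')$ that has $x\sim\rho$ and is symmetric in $y,y'$. Let $\pi_s$ be its response marginal. The design may correlate the two responses, and $\pi_s$ need not belong to the model family. Define
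$$\psi(t)=\int_0^{|t|}\Big(1-\frac1{\log(e+u)}\Big)du,\qquad \mathcal L_{\rm bonus}(\pi)=\frac14\,\mathbb E_\mu\,\psi\Big(\Delta\log\frac{\pi}{\pi_{\rm ref}}\Big).$$
We subtract this bonus from a supervised fine-tuning loss:
$$\Phi(h)=-\mathbb E_{\pi_s}\log\frac{\pi_h}{\pi_{\rm ref}}-\mathcal L_{\rm bonus}(\pi_h)=A(h)-\mathbb E_{\pi_s}h-\tfrac14\mathbb E_\mu\psi(\Delta h). \tag{2}$$
Let $\mathcal G$ be any set of functions with $|\Delta g|\le1$. Call $h$ a *$\gamma$-local minimum* if $\Phi(h)\le\Phi(0)=0$ and $\Phi(h\pm g)\ge\Phi(h)-\gamma$ for all $g\in\mathcal G$.

**Local minima explore.** A change of measure from $\pi_{\rm ref}$ to $\mu$ costs a density ratio, which can be exponential in $D$. At a local minimum, the cost is essentially $D$.

**Theorem 4.1 (Curvature principle).** Suppose $\pi_s\in\mathcal P_D$. Let $\gamma>0$ and $L=\log(4+16\sqrt{D/\gamma})$. Every $\gamma$-local minimum $h$ satisfies
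$$\mathbb E_\mu|\Delta g|\le14L\sqrt{D\,\big(I_{\pi_h}(g)+\gamma\big)}\qquad\text{for all }g\in\mathcal G. \tag{3}$$
Starting from $h=0$, repeatedly taking any move $h\to h\pm g$ that lowers $\Phi$ by more than $\gamma$ reaches such a point within $4D/\gamma$ moves.

*Proof.* Draw a triple from $\mu$ and order its responses by $h$, breaking ties at random. Let $\pi^+$ and $\pi^-$ be the conditional laws of the higher and lower response. Their average is $\pi_s$, so $\pi^\pm\le2\pi_s$ and
$$\mathrm{KL}(\pi^+)+\mathrm{KL}(\pi^-)\le2\,\mathrm{KL}(\pi_s)+2\log2\le4D .$$
Also $\mathbb E_{\pi^+}h=\mathbb E_{\pi_s}h+\frac12\mathbb E_\mu|\Delta h|$. Applying Eq. 1 to $\pi^+$ and using $\psi(t)\le|t|$ gives, for every $h$,
$$\Phi(h)\ge\tfrac14\mathbb E_\mu|\Delta h|-4D .$$
This bounds the number of moves. It also gives $\mathbb E_\mu|\Delta h|\le16D$ whenever $\Phi(h)\le0$.

Now let $h$ be a $\gamma$-local minimum and $g\in\mathcal G$. Since $\cosh t\le1+t^2$ on $[-1,1]$,
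$$A(h+g)+A(h-g)-2A(h)=\mathbb E_x\log\mathbb E_{y,y'\sim\pi_h}\cosh(\Delta g)\le I_{\pi_h}(g).$$
We have $\psi''(t)=1/W(|t|)$ for the increasing function $W(u)=(e+u)\log^2(e+u)$. Hence, for $|a|\le1$,
$$\psi(t+a)+\psi(t-a)-2\psi(t)\ge a^2/W(|t|+1).$$
Substituting both bounds into $\Phi(h+g)+\Phi(h-g)-2\Phi(h)\ge-2\gamma$ yields
$$\mathbb E_\mu\frac{(\Delta g)^2}{W(|\Delta h|+1)}\le4\big(I_{\pi_h}(g)+2\gamma\big).$$

Let $E$ be the event $|\Delta h|\le16\sqrt{D/\gamma}$. Markov's inequality gives $\mu(E^c)\le\sqrt{D\gamma}$. Moreover,
$$\mathbb E_\mu[W(|\Delta h|+1)\mathbf 1_E]\le(e+1+16D)L^2\le20DL^2 .$$
By Cauchy–Schwarz on $E$,
$$\mathbb E_\mu|\Delta g|\le L\sqrt{80D(I_{\pi_h}(g)+2\gamma)}+\sqrt{D\gamma},$$
which implies Eq. 3. $\square$

**One round matches every adaptive learner.** An *adaptive learner* sees a fresh prompt at each step, picks a pair by any rule, and receives one label. We require only that, given the past, the marginal policy of each response lies in $\mathcal P_D$. This is automatic when $\pi_{\rm ref}\ge e^{-D}$.

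In Theorems 4.2 and 4.4, all our pairs are generated before any label is requested. Each pair is then labeled until both verdicts have occurred. This takes fewer than five labels on average (Lemma C.1).

**Theorem 4.2 (Universality of one round).** Let $\mathcal F$ be convex with $\mathcal F=-\mathcal F$. Suppose some adaptive learner uses $n_0$ comparisons and, for every $r^*\in\mathcal F$, returns a policy in $\mathcal P$ with regret at most $\varepsilon$ with probability at least $3/4$.

Then there is a design $\mu$, obtained without labels, with the following property. Put $\mathcal G=\mathcal F$ and $\gamma=c/(n_0^2D\log^2(2n_0D))$. For every $\gamma$-local minimum $h$ of Eq. 2 and every $r^*\in\mathcal F$,
$$n=C\,n_0^2\big(n_0+\log(1/\delta)\big)\,D\log^2(2n_0D)$$
on-policy pairs from $\pi_h$ yield a $16\varepsilon$-accurate estimate with probability at least $1-\delta$.

The proof is in Appendix C.2. The theorem applies, for example, to kernel balls, $\ell_1$ balls and symmetric convex hulls of neural networks. The competing learner may use optimism, uncertainty quantification and unlimited computation.

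**Plain likelihood training suffices under coverability.** Convexity is unnecessary when the per-prompt coverability
$$C_{\rm cov}=\max_x\sum_y\max_{\pi\in\mathcal P}\pi(y|x)$$
is small.

**Corollary 4.3 (Arbitrary finite classes).** Let $\mathcal F$ be finite, and suppose $\pi\le e^D\pi_{\rm ref}$ for all $\pi\in\mathcal P$. Let $\mu$ draw two independent responses from $\pi_s\propto\max_{\pi\in\mathcal P}\pi$. Let $h$ be a $(1/n)$-local minimum for $\mathcal G=(\mathcal F-\mathcal F)/2$. Label $n$ on-policy pairs from $\pi_h$ once each, and let $\hat r$ minimize the Bradley–Terry loss over $\mathcal F$. With probability at least $1-\delta$,
$$\mathrm{wid}(\hat r-r^*)\le C\,C_{\rm cov}\log(2Dn)\sqrt{\frac{D\log(|\mathcal F|/\delta)}{n}} .$$

The proof is in Appendix C.3. For KL-regularized RLHF with $\beta\le1$, one can take $\mathcal P=\{\pi_{r/\beta}:r\in\mathcal F\}$ and $D=1/\beta$. The labeled stage is then a single run of DPO. Appendix B.2 shows that the factors $C_{\rm cov}^2D$ here and $n_0^2D$ in Theorem 4.2 are necessary for a single policy, up to logarithms.

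**Two mirror policies are minimax optimal.** Consider the linear case with $\mathcal P=\mathcal P_D$. We may assume that the vectors $\Delta\phi$ span $\mathbb R^d$, since other directions affect neither policies nor comparisons. Then $K=\{\mathbb E_\pi\phi:\pi\in\mathcal P_D\}$ is a convex body. Let $\|\cdot\|$ be the norm with unit ball $K-K$. Its dual norm is $\|w\|_*=\mathrm{wid}(\langle w,\phi\rangle)$.

Let $G$ be a standard Gaussian vector, and choose an invertible matrix $U$ with
$$(\mathbb E\|UG\|^2)^{1/2}=\tfrac18,\qquad(\mathbb E\|U^{-\top}G\|_*^2)^{1/2}\le8d\kappa_d,\qquad\kappa_d=C\log(d+1). \tag{4}$$
Such a matrix always exists (Appendix C.4). We train the pair $\pi_\theta,\pi_{-\theta}$ to maximize
$$\underbrace{\mathrm{KL}(\pi_\theta)+\mathrm{KL}(\pi_{-\theta})}_{\text{bonus}}\;-\;8D\,\mathbb E_G\big\|\mathbb E_{\pi_\theta}\phi-\mathbb E_{\pi_{-\theta}}\phi+UG\big\|. \tag{5}$$
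As in GEB, the bonus rewards leaving the reference model. The penalty asks the two policies to do so while keeping their mean features close.

**Theorem 4.4 (Sharp rates for linear rewards).**

(a) Eq. 5 has a local maximizer. Let $\theta$ be any local maximizer, and draw each pair on-policy from $\pi_\theta$ or $\pi_{-\theta}$, chosen by a fair coin. Then
$$n=C\,\frac{dD}{\varepsilon^2}\log^2(d+1)\big(\log^2(d+1)+\log(1/\delta)\big)$$
pairs yield an $\varepsilon$-accurate estimate with probability at least $1-\delta$.

(b) There is a single policy $\pi_\theta$, independent of the reward, for which the same holds with $n$ multiplied by $d$.

The proof is in Appendix C.4. Parts (a) and (b) match Theorems 3.1 and 3.2 up to logarithms.

> **Takeaways.** (1) For the classes above, exploration can be finished before any feedback is collected and stored in one policy. (2) Local optimization suffices, because the guarantee is a second-order optimality condition. (3) One dataset serves every $\alpha$ and $\beta$. (4) For linear rewards, a second policy saves a factor of $d$ in the worst case, and further policies or rounds save only logarithms.

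## 5 Conclusion

A label-free bonus and one round of on-policy comparisons replace the coverage cost $e^D$ by $D$. For symmetric convex classes they compete polynomially with all adaptive learners, and for linear rewards they attain the minimax on-policy rate.

These guarantees are statistical. Constructing $\mu$ or $U$, finding improving moves and computing the estimators may be expensive. The exploring policies are response-level tilts, and their coefficients may exceed the radius of the reward class. Whether $n_0^3$ in Theorem 4.2 can be lowered to $n_0^2$ remains open.

## A Related Works

**Optimistic exploration in RLHF.** XPO, VPO and GEB interleave a bonus with preference learning. Li and Yan (2025) repair the failure of on-policy pairs in VPO by comparing responses from different iterates. Wu et al. (2026) obtain logarithmic cumulative regret for a fixed $f$-divergence with continual updates. Our guarantees use one round and are uniform in the regularizer. Foster et al. (2025) show that training-time exploration within a prescribed parameter set can be computationally hard. This is consistent with our results, which enlarge that set and count comparisons.

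**Few-round methods and sampler design.** Xiong et al. (2024) use about $d$ rounds for linear rewards. The closest result is the two-round method of Kim et al. (2026), which optimizes a G-optimal design over response distributions. Han et al. (2026) optimize a design over pairs. We show that the model family itself contains a suitable sampler, determine the price of that restriction, and go beyond linear rewards. Oppositely tilted samplers appear in Shi et al. (2025) and Feng et al. (2025), where the tilt is the current reward estimate.

**Mathematical tools.** Bounding a Hessian at a point of contact is the classical device of the maximum principle. Klartag (2006) and Klartag and Milman (2012) find exponential tilts with controlled covariance determinant, whereas we need to control Gaussian width.

Running an adaptive method on the zero function goes back to Bakhvalov (1971). Our construction of linear estimators by duality follows Donoho (1994). Treating a learner's output distribution as a fractional cover follows Chen et al. (2024). Lemma C.1 is classical inverse binomial sampling (DeGroot, 1959). Lemma C.2 uses the idea of chaining robust mean estimates (Bartl and Mendelson, 2025).

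## B Proofs of the Lower Bounds

We use Pinsker's inequality and the following bound, which holds because $\sigma'\le1/4$:
$$\mathbb D_{\rm KL}\big(\mathrm{Ber}(\sigma(u))\,\|\,\mathrm{Ber}(\sigma(v))\big)\le(u-v)^2/8 . \tag{6}$$

### B.1 Proof of Theorem 3.1

**Instance.** There is one prompt. Put $k=\lceil D/d\rceil$, let $\pi_{\rm ref}$ be uniform on $\{\pm1\}^{d\times k}$, and set $\phi_j(y)=k^{-1/2}\sum_iy_{ji}$. Draw $s$ uniformly from $\{\pm1\}^d$ and let
$$w^*=as,\qquad a=\frac1{8\sqrt{n\log(2en)}}.$$
Since $n\ge d(d+D)\ge d^2k$, we have $|\Delta r^*|\le2ad\sqrt k\le1$.

Let $t=\sqrt{D/(dk)}\le1$. The policy with independent entries of mean $\mathbb Ey_{ji}=ts_j$ has $\mathrm{KL}\le dkt^2=D$ and reward $a\sqrt{dD}$. In the other direction, $A(\theta)\le|\theta|_2^2/2$ and Eq. 1 give $|\mathbb E_\pi\phi|_2\le\sqrt{2D}$ for all $\pi\in\mathcal P_D$.

**Information.** Under every $\pi_\theta$, the entries of $y$ are independent. By Hoeffding's inequality, each new pair satisfies $\Pr(|\Delta\phi_j|>u)\le2e^{-u^2/4}$ given the past. The expected maximum of $(\Delta\phi_j)^2$ over $n$ pairs is therefore at most $4\log(2en)$. If $D\le d$, then $k=1$ and this bound holds for arbitrary pairs.

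By Eq. 6 and the chain rule, flipping $s_j$ changes the law of the transcript by at most $2a^2n\log(2en)=1/32$ in KL divergence. The total variation distance is thus at most $1/8$.

**Regret.** Let $\bar s=\mathbb E[s\mid\text{transcript}]$. Then $\mathbb E\bar s_j^2\le\mathbb E|\bar s_j|\le1/8$. The output $\hat\pi$ has expected reward
$$a\,\mathbb E\langle\bar s,\mathbb E_{\hat\pi}\phi\rangle\le a\sqrt{d/8}\,\sqrt{2D}=\tfrac12a\sqrt{dD}.$$
The regret averaged over $s$ is therefore at least $\frac12a\sqrt{dD}$. $\square$

### B.2 Proof of Theorem 3.2

**Instance.** There is one prompt. Put $k=\lfloor D/(2\ell)\rfloor\ge D/(4\ell)$ and $p_0=e^{-\ell}$. A response consists of an index $j\in[d]$ and $k$ bits. Under $\pi_{\rm ref}$, the index is uniform and the bits are independent $\mathrm{Ber}(p_0)$. Thus $\pi_{\rm ref}\ge d^{-1}e^{-k\ell}\ge e^{-D}$. With $s$ the fraction of bits equal to one, define
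$$\phi_i=s\,\big(\mathbf 1\{j=i\}-1/d\big).$$
Each $\phi_i$ has width exactly $1$.

**Every policy has a poorly observed coordinate.** Fix $\theta$, and let $t_j=\theta_j-\frac1d\sum_l\theta_l$. Under $\pi_\theta$ and given $j$, the bits are independent with mean
$$p_j=\frac{p_0e^{t_j/k}}{1-p_0+p_0e^{t_j/k}}.$$
Index $j$ has probability $q_j\propto(1-p_j)^{-k}$. Writing $p_*=\max_jp_j$, we obtain
$$q_j\le\Big(\frac{1-p_*}{1-p_j}\Big)^k\le e^{-k(p_*-p_j)}.$$
Since $\sum_jt_j=0$, some index $i$ has $t_i\le0$ and hence $p_i\le p_0$. Call a response *exceptional* if one of the following occurs:

- $j=i$ and $s>0$, which has probability at most $ke^{-\ell}$;
- $p_*-p_j>\ell/k$, which has probability at most $de^{-\ell}$;
- $|s-p_j|>\sqrt{\ell/k}$, which has probability at most $2e^{-2\ell}$.

These probabilities sum to at most $1/(40n)$. We may draw all $2n$ responses in advance, since their law does not depend on the reward. With probability at least $19/20$, none is exceptional.

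On that event, every response has $\phi_i=-s/d$ and $|s-p_*|\le2\sqrt{\ell/k}$, because $\min\{1,\ell/k\}\le\sqrt{\ell/k}$. Every pair then has $|\Delta\phi_i|\le(4/d)\sqrt{\ell/k}$.

**Regret.** Consider the rewards $\pm a\phi_i$ with $a=\min\{1,\frac d4\sqrt{k/(n\ell)}\}$. Given non-exceptional responses, Eq. 6 bounds the KL divergence between the two transcripts by $8na^2\ell/(kd^2)\le1/2$. The unconditional total variation distance is thus at most $1/2+1/20$.

The two regrets of any policy are nonnegative and sum to $a$. The two expected regrets therefore sum to at least $0.45a$, and one is at least $a/5$. Substituting $k\ge D/(4\ell)$ completes the proof. $\square$

**Consequences for general classes.** The proof is unchanged if $\mathcal P$ consists of the $d$ point masses with $s=1$ and $\mathcal F=\{\pm a\phi_i:i\in[d]\}$. There $C_{\rm cov}=d$, so a single policy needs $\tilde\Omega(C_{\rm cov}^2D/\varepsilon^2)$ comparisons.

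Now take $\mathcal F=\mathrm{conv}\{\pm\phi_i\}$ and a small constant $\varepsilon$. Comparing each response having $s=1$ against one having $s=0$ solves the problem with $n_0=O(d\log d)$ labels. A single policy therefore needs $\tilde\Omega(n_0^2D)$ comparisons.

## C Proofs of the Upper Bounds

### C.1 Estimation Tools

**Lemma C.1 (Unbiased reward differences).** Label a fixed pair until both verdicts have occurred. This uses fewer than five labels in expectation and yields a statistic $Z$ with $\mathbb EZ=\Delta r^*$ and $\mathbb EZ^2\le C$.

*Proof.* Let $p=\sigma(\Delta r^*)$. Let $N_+$ and $N_-$ be the lengths of the initial runs of wins and of losses, one of which is zero. Set
$$Z=\sum_{j=1}^{N_+}\frac1j-\sum_{j=1}^{N_-}\frac1j .$$
Since $\Pr(N_+\ge j)=p^j$ and $\Pr(N_-\ge j)=(1-p)^j$, we get $\mathbb EZ=-\log(1-p)+\log p=\Delta r^*$. The number of labels is $1+N_++N_-$. Its mean is $1+2\cosh(\Delta r^*)<5$. It also dominates $|Z|$ and has a bounded second moment, because $|\Delta r^*|\le1$. $\square$

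We use the standard median-of-means bound (Lugosi and Mendelson, 2019). For $\delta'\le1/2$ and $n\ge C\log(1/\delta')$ i.i.d. samples of variance at most $v^2$, this estimator has error at most $Cv\sqrt{\log(1/\delta')/n}$ with probability at least $1-\delta'$.

### C.2 Proof of Theorem 4.2

**Step 1: a design from the adaptive learner.** Let $P_g$ be the law of the learner's transcript under reward $g\in\mathcal F$. Under $P_0$, all labels are fair coins, so this run can be simulated without feedback. Let $\mu$ be the law under $P_0$ of a uniformly chosen query, with its two responses randomly ordered. Convexity of KL gives $\pi_s\in\mathcal P_D$.

Let $Q$ be the law of the output policy under $P_0$. Let $O_g\subseteq\mathcal P$ be the set of policies with regret at most $\varepsilon$ for $g$. Since $dP_g/dP_0\le2^{n_0}$,
$$Q(O_g)\ge\tfrac34\,2^{-n_0}\qquad\text{for all }g\in\mathcal F. \tag{7}$$

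Suppose $\mathbb E_\mu|\Delta g|\le1/(2n_0)$. By Eq. 6,
$$\mathbb D_{\rm KL}(P_0\|P_{\pm g})\le n_0\,\mathbb E_\mu(\Delta g)^2/8\le1/16,$$
so both total variation distances are below $1/4$. Hence $Q(O_g)$ and $Q(O_{-g})$ both exceed $1/2$. Some policy lies in both sets, which forces $\mathrm{wid}(g)\le2\varepsilon$. Any $g\in\mathcal F$ can be scaled toward $0$ within $\mathcal F$, so in general
$$\mathrm{wid}(g)\le2\varepsilon\max\{1,\ 2n_0\mathbb E_\mu|\Delta g|\}.$$

**Step 2: transfer to one policy.** For a small enough $c$, our choice of $\gamma$ satisfies $28n_0L\sqrt{D\gamma}\le1$. Theorem 4.1 then gives
$$\mathrm{wid}(g)\le2\varepsilon+2\varepsilon\sqrt{I_{\pi_h}(g)/\gamma}\qquad\text{for all }g\in\mathcal F. \tag{8}$$

**Step 3: estimating the value of one policy.** Fix $\pi^\circ\in\mathcal P$ and put $V_\pi(g)=\mathbb E_\pi g-\mathbb E_{\pi^\circ}g$ for $\pi\in\mathcal P$. Let $\mathcal B$ be the ball of radius $2\varepsilon/\sqrt\gamma$ in the finite-dimensional $L^2$ space of on-policy pairs from $\pi_h$. The set $\mathcal B$ is compact and convex, and $\mathcal F$ is convex. The minimax theorem and Eq. 8 give
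$$\min_{v\in\mathcal B}\sup_{g\in\mathcal F}\big[V_\pi(g)-\langle v,\Delta g\rangle\big]=\sup_{g\in\mathcal F}\Big[V_\pi(g)-2\varepsilon\sqrt{I_{\pi_h}(g)/\gamma}\Big]\le2\varepsilon .$$
Let $v_\pi$ be the minimizer of least norm. By symmetry of $\mathcal F$, we have $|V_\pi(g)-\langle v_\pi,\Delta g\rangle|\le2\varepsilon$ for all $g\in\mathcal F$.

By Lemma C.1, the variable $v_\pi(x,y,y')Z$ has mean $\langle v_\pi,\Delta r^*\rangle$ and variance at most $C\varepsilon^2/\gamma$. Our sample size satisfies $n\ge C(n_0+\log(1/\delta))/\gamma$. Median-of-means therefore gives an estimate $\hat V_\pi$ with
$$\Pr\big(|\hat V_\pi-V_\pi(r^*)|>3\varepsilon\big)\le\tfrac\delta4\,2^{-n_0}.$$
The same data are used for every $\pi$.

**Step 4: uniform accuracy.** Call $r\in\mathcal F$ *consistent* if
$$Q\{\pi:|\hat V_\pi-V_\pi(r)|>3\varepsilon\}\le\tfrac14\,2^{-n_0}.$$
By Fubini's theorem and Markov's inequality, $r^*$ is consistent with probability at least $1-\delta$. On this event, let $\hat r$ be any consistent reward, and set $g=(\hat r-r^*)/2\in\mathcal F$.

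Outside a set of $Q$-measure at most $\frac12 2^{-n_0}$, we have $|V_\pi(g)|\le3\varepsilon$. By Eq. 7, each of $O_g$ and $O_{-g}$ contains a policy outside this set. Thus $\max_{\pi\in\mathcal P}V_\pi(\pm g)\le4\varepsilon$. It follows that $\mathrm{wid}(g)\le8\varepsilon$ and $\mathrm{wid}(\hat r-r^*)\le16\varepsilon$. $\square$

### C.3 Proof of Corollary 4.3

The normalizer of $\pi_s$ lies in $[1,C_{\rm cov}]$. Hence $\pi_s\le e^D\pi_{\rm ref}$, and $\pi\le C_{\rm cov}\pi_s$ for all $\pi\in\mathcal P$. It follows that $|\mathbb E_\pi g-\mathbb E_{\pi_s}g|\le C_{\rm cov}\mathbb E_\mu|\Delta g|$, so
$$\mathrm{wid}(g)\le2C_{\rm cov}\mathbb E_\mu|\Delta g| .$$

Let $\Lambda_r$ be the likelihood ratio of $r$ to $r^*$ on the data. The Hellinger affinity of $\mathrm{Ber}(p)$ and $\mathrm{Ber}(q)$ is at most $1-(p-q)^2/2$. Also $\sigma'\ge\sigma'(1)$ on $[-1,1]$. Therefore
$$\mathbb E\sqrt{\Lambda_r}\le\exp\big(-cnI_{\pi_h}(r-r^*)\big).$$
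Since $\Lambda_{\hat r}\ge1$, Markov's inequality and a union bound give $I_{\pi_h}(\hat r-r^*)\le C\log(|\mathcal F|/\delta)/n$ with probability at least $1-\delta$. Apply Eq. 3 to $g=(\hat r-r^*)/2$ with $\gamma=1/n$. $\square$

### C.4 Proof of Theorem 4.4

We use four published results.

- **(F1) K-convexity** (Pisier, 1989, Ch. 2). For every norm on $\mathbb R^d$ and every square-integrable $v:\mathbb R^d\to\mathbb R^d$, the matrix $N=\mathbb E[v(G)G^\top]$ satisfies $\mathbb E\|NG\|^2\le\kappa_d^2\,\mathbb E\|v(G)\|^2$, where $\kappa_d=C\log(d+1)$.
- **(F2) The $\ell$-position** (Lewis; Figiel and Tomczak-Jaegermann; see Pisier, 1989, Ch. 3). For every norm there is an invertible $U$ with $(\mathbb E\|UG\|^2\,\mathbb E\|U^{-\top}G\|_*^2)^{1/2}\le d\kappa_d$. Rescaling gives Eq. 4.
- **(F3) Extremality of the simplex** (Barthe, 1998). Among convex bodies whose largest-volume inscribed ellipsoid is the unit ball, the regular simplex maximizes $\mathbb E\max_{m\in K}\langle m,G\rangle$. This simplex has $d+1$ vertices of length $d$, so the maximum is at most $d\sqrt{2\log(d+1)}$.
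- **(F4) Sudakov's inequality** (Pisier, 1989, Ch. 5). If a centered Gaussian process has expected supremum $\omega$, every set that is $\eta$-separated in its canonical metric has log-cardinality at most $C\omega^2/\eta^2$.

For $S\succ0$, define $\omega(S)=\mathbb E\|S^{-1/2}G\|_*$. By Jensen's inequality, the expected norm of a centered Gaussian is monotone in its covariance. We first show that $\omega$ controls the estimation error.

**Lemma C.2 (Estimation at the Gaussian width).** Take $n\ge C(d\log(d+1)+\log(1/\delta))$ i.i.d. pairs with known $S=\mathbb E[\Delta\phi\,\Delta\phi^\top]\succ0$. There is an estimator such that, with probability at least $1-\delta$,
$$\|\hat w-w^*\|_*\le C\,\omega(S)\,\frac{\log(d+1)+\sqrt{\log(1/\delta)}}{\sqrt n}.$$

*Proof.* Write $\omega=\omega(S)$ and $|u|^2=u^\top S^{-1}u$. By Lemma C.1, the vector $X=S^{-1}\Delta\phi\,Z$ has mean $w^*$ and satisfies $\mathrm{Var}\langle u,X\rangle\le C|u|^2$. Put $T=K-K$ and $b=\max_{u\in T}|u|$. Symmetry of $T$ gives $b\le\sqrt{\pi/2}\,\omega$.

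Let $J=\lceil\frac12\log_2d\rceil$ and $T_0=\{0\}$. For $1\le j\le J$, let $T_j$ be a maximal $2^{-j}b$-separated subset of $T$ under $|\cdot|$. Let $L_j$ contain the difference between each point of $T_j$ and a nearest point of $T_{j-1}$. These vectors have length at most $2^{1-j}b$. By (F4) and a volume bound,
$$\log\#L_j\le C\min\{4^j\omega^2/b^2,\ d\log(d+1)\}.$$
Let $L_0$ be a $\frac12$-net of the unit sphere of $|\cdot|$, of size at most $5^d$.

For each $u\in L_j$, estimate $\langle u,w^*\rangle$ by median-of-means with failure probability $\delta/((J+1)\#L_j)$. With probability at least $1-\delta$, the vector $w^*$ satisfies all the resulting confidence intervals. Let $\hat w$ be any vector that does. Put $\xi=\hat w-w^*$ and $\lambda=\log((J+1)/\delta)$. Then
$$|\langle u,\xi\rangle|\le C\,\frac{\omega+2^{-j}b\sqrt\lambda}{\sqrt n}\quad(u\in L_j,\ j\ge1),\qquad\sup_{|u|\le1}\langle u,\xi\rangle\le C\sqrt{\frac{d+\lambda}n}.$$
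Every point of $T$ is a sum of one vector from each of $L_1,\dots,L_J$ and a remainder of length at most $b/\sqrt d$. Summing gives $\|\xi\|_*\le C\omega(J+1+\sqrt\lambda)/\sqrt n$. $\square$

**Part (a), Step 1: change of variables.** Let $F(\theta)=A(\theta)+A(-\theta)$. Its gradient is $m(\theta)=\mathbb E_{\pi_\theta}\phi-\mathbb E_{\pi_{-\theta}}\phi$, and its Hessian is
$$S_\theta=\mathbb E_x\mathrm{Cov}_{\pi_\theta}(\phi)+\mathbb E_x\mathrm{Cov}_{\pi_{-\theta}}(\phi)\succ0 .$$
This is exactly $\mathbb E[\Delta\phi\,\Delta\phi^\top]$ under the sampling rule of the theorem.

The map $\theta\mapsto m(\theta)$ is a diffeomorphism onto an open set. On that set, the convex conjugate $F^*$ has Hessian $S_\theta^{-1}$. By Eq. 1, $F^*(m(\theta))=\mathrm{KL}(\pi_\theta)+\mathrm{KL}(\pi_{-\theta})$. Eq. 5 therefore equals
$$F^*(m)-8D\,\Psi(m),\qquad\Psi(m)=\mathbb E\|m+UG\| .$$

**Step 2: a local maximizer exists.** Apply Eq. 1 to $\theta$ and $-\theta$ with arbitrary policies in $\mathcal P_D$. This gives $F(\theta)\ge\|\theta\|_*-2D$. For $\|m\|\le1/2$, the function $F(\theta)-\langle\theta,m\rangle$ is thus coercive. Hence $m$ lies in the image of $\nabla F$, and $0\le F^*(m)\le2D$.

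We have $\Psi(m)\ge\|m\|$ and $\Psi(0)\le1/8$. The objective is therefore at most $-2D$ when $\|m\|=1/2$, and at least $-D$ at $m=0$. Its maximum over this ball is interior.

**Step 3: every local maximizer is informative.** At a local maximizer, the second-order condition reads
$$S_\theta^{-1}\preceq8D\,M,\qquad M=\nabla^2\Psi(m)\succeq0 .$$
Let $v(G)$ be the gradient of the norm at $m+UG$. It exists almost surely and has $\|v(G)\|_*\le1$. Shifting the Gaussian gives
$$\nabla\Psi(m+Ua)=\mathbb E\big[v(G)\,e^{\langle a,G\rangle-|a|_2^2/2}\big].$$
Differentiating at $a=0$ yields $MU=\mathbb E[v(G)G^\top]$. Applying (F1) to the dual norm, we obtain $\mathbb E\|MUG\|_*\le\kappa_d$.

For $t>0$, every symmetric matrix $P$ satisfies $P\preceq\frac t2P^2+\frac1{2t}I$. Taking $P=U^\top MU$ gives
$$M\preceq\frac t2(MU)(MU)^\top+\frac1{2t}U^{-\top}U^{-1}.$$
The right side is the covariance of $\sqrt{t/2}\,MUG+(2t)^{-1/2}U^{-\top}G'$, where $G'$ is an independent copy of $G$. With $t=8d$, Eq. 4 gives
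$$\mathbb E\|M^{1/2}G\|_*\le\sqrt{t/2}\,\kappa_d+\frac{8d\kappa_d}{\sqrt{2t}}=4\kappa_d\sqrt d .$$
Hence $\omega(S_\theta)\le12\kappa_d\sqrt{dD}$, and Lemma C.2 proves part (a).

**Part (b).** Let $\{m_0+Bu:|u|_2\le1\}$ be the largest-volume ellipsoid in $K$. By Eq. 1, $A(\theta)\ge\max_{m\in K}\langle\theta,m\rangle-D$. As in Step 2, every interior point $m$ of $K$ equals $\nabla A(\theta)$ for some $\theta$, and $0\le A^*(m)\le D$.

Maximize $A^*(m)-8D\,|B^{-1}(m-m_0)|_2^2$ over $|B^{-1}(m-m_0)|_2\le1/2$. The objective is nonnegative at $m_0$ and at most $-D$ on the boundary, so the maximum is interior. At the corresponding $\theta$,
$$\nabla^2A(\theta)^{-1}\preceq16D\,B^{-\top}B^{-1}.$$
On-policy pairs from $\pi_\theta$ have $S=2\nabla^2A(\theta)$. Applying (F3) to the body $B^{-1}(K-m_0)$ gives
$$\omega(S)\le4\sqrt D\;\mathbb E\|B^{-\top}G\|_*\le8d\sqrt{2D\log(d+1)} .$$
Lemma C.2 completes the proof. $\square$
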